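# Tight Bounds for Symmetric $f$-Divergences Between Product Measures: Even and Odd Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a given triangular discrimination $d$, many symmetric $f$-divergences are minimized by a symmetric pair of binary measures. We ask whether this pair remains the minimizer when $n$ independent samples are observed. Under a convexity condition on $f''$, the minimum is attained by a binary pair for every $n$. If the divergence also has a positive spectral representation, the symmetric pair is optimal for every even $n$. The triangular discrimination and the Jensen–Shannon divergence satisfy both conditions. For these two divergences and each $d\in(0,1)$, the symmetric pair fails to be optimal for all large odd $n$. As $d\to0$, we determine the odd sample size at which the failure begins, up to a factor $1+o(1)$. For the triangular discrimination it is $\frac{5d^2}{18\pi^2}e^{\pi^2/(2\sqrt d)}$.

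## I. Introduction

Gilardoni [2] and Sason [3] showed that a symmetric pair of binary measures minimizes every symmetric $f$-divergence under a given total variation distance. Nishiyama [1] proved the corresponding statement under a given triangular discrimination $\Delta(P,Q)=d$, assuming a condition on the binary divergence. These results concern one observation. We ask:

> Among all pairs with $\Delta(P,Q)=d$, is the symmetric binary pair still the hardest to distinguish from $n$ independent samples?

The answer is known when the competing pairs are themselves symmetric, that is, when an involution of the sample space exchanges $P$ and $Q$. This is the setting of information combining for symmetric channels [4], [5]. Roozbehani and Polyanskiy [6] showed that the binary symmetric channel is extremal in the less noisy order among symmetric channels of a given $\chi^2$-information. For the triangular discrimination and the Jensen–Shannon divergence, their result gives an affirmative answer within that class for every $n$.

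For general binary-input channels, extremality of the binary symmetric channel in such orders fails [7]. Lower bounds for repeated observations in terms of contraction coefficients are given in [8], and the total variation distance between products is estimated up to universal constants in [9]–[11]. To our knowledge, the exact minimum over all pairs has not been studied.

We show that, for the triangular discrimination and the Jensen–Shannon divergence, the answer depends on the parity of $n$. It is affirmative for every even $n$, with no symmetry assumption on $(P,Q)$. For odd $n$ and small $d$, it is affirmative up to a sample size exponential in $1/\sqrt d$ and negative beyond it. For three samples and the triangular discrimination, it is affirmative exactly when $d\le1/3$.

Several of our tools are classical: the extremal property of Gauss quadrature [12], comparison through functions with a convex second derivative [13], and spectral representations of divergences [14], [15]. The convolution structure of product experiments is also used in [17], and a similar two-sample symmetrization appears in [11]. The parity effect comes from the lattice oscillation familiar from exact large deviations [16].

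## II. Preliminaries

Logarithms are natural. We write $P^n$ for the $n$-fold product of $P$, and $h[t_0,\dots,t_j]$ for a divided difference of $h$.

**Definition 1.** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Put $\hat f(p,q):=qf(p/q)$, extended to $pq=0$ by the usual limits and $\hat f(0,0)=0$. For probability measures $P,Q$ with densities $p,q$ relative to $\mu$,
$$D_f(P\|Q):=\int\hat f(p,q)\,d\mu .$$

Adding a multiple of $x-1$ to $f$, we may assume $f\ge0$. Our main examples are
$$\Delta(P,Q):=\frac12\int\frac{(p-q)^2}{p+q}\,d\mu,\qquad \mathrm{JS}(P,Q):=\frac12\int\Big(p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}\Big)d\mu .$$

With a pair $(P,Q)$ we associate the random variable $T:=(p-q)/(p+q)$ under $M:=(P+Q)/2$. Then $dP=(1+T)dM$, $dQ=(1-T)dM$, $\mathbb ET=0$ and $\mathbb ET^2=\Delta(P,Q)$.

**Definition 2.** For $d\in(0,1)$ and $|\delta|\le1-d$, let $-u<0<v$ be the roots of $t^2-\delta t-d$. Thus $uv=d$, $v-u=\delta$ and $u,v\le1$. On $\{-u,v\}$, put
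$$M(-u):=\frac v{u+v},\quad M(v):=\frac u{u+v},\quad P_{d,\delta}(t):=(1+t)M(t),\quad Q_{d,\delta}(t):=(1-t)M(t).$$

This pair has triangular discrimination $d$. For $\delta=0$ it is the *symmetric pair* $(R_{\sqrt d},R^\dagger_{\sqrt d})$, where $R_t:=(\frac{1-t}2,\frac{1+t}2)$ and $R_t^\dagger:=(\frac{1+t}2,\frac{1-t}2)$. We define
$$g_n(t):=D_f\big(R_t^n\|(R_t^\dagger)^n\big),\qquad L_n(d):=\inf_{\Delta(P,Q)=d}D_f(P^n\|Q^n).$$
The symmetric pair is called *optimal* if $L_n(d)=g_n(\sqrt d)$.

**Definition 3.** The Hellinger transform of $(P,Q)$ is
$$\varphi_{P,Q}(\omega):=\int_{pq>0}p^{(1+i\omega)/2}q^{(1-i\omega)/2}\,d\mu,\qquad\omega\in\mathbb R .$$
It is multiplicative on products, and $\varphi_{Q,P}=\overline{\varphi_{P,Q}}$. We use two conditions on $f$.

- **(A)** $f\in C^2$, and $x\mapsto(x+c)^4f''(x)$ is convex on $(0,\infty)$ for every $c>0$.
- **(B)** There is a finite, even, nonnegative measure $K$ on $\mathbb R$ such that $D_f(P\|Q)=\int(1-\varphi_{P,Q})\,dK$ for all $P,Q$.

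Condition (A) holds if $f''>0$ and $(f'')^{-1/3}$ is concave, because $(y,w)\mapsto y^4/w^3$ is convex and decreasing in $w$. This covers $\Delta$, with $f''=4(1+x)^{-3}$, and JS, with $f''=1/(2x(1+x))$. It also covers the squared Hellinger distance and the Kullback–Leibler divergence.

Condition (B) holds for $\Delta$ and JS, where $K$ has the densities
$$k_\Delta(\omega)=\tfrac12\operatorname{sech}\frac{\pi\omega}2,\qquad k_{\rm JS}(\omega)=\frac{k_\Delta(\omega)}{1+\omega^2}.\tag{1}$$
Indeed, with $x=\frac12\ln(p/q)$ we have $1-\Delta=\int\sqrt{pq}\operatorname{sech}x\,d\mu$ and $\ln2-\mathrm{JS}=\int\sqrt{pq}\,h(x)\,d\mu$, where
$$h(x)=\tfrac12\big(e^x\ln(1+e^{-2x})+e^{-x}\ln(1+e^{2x})\big).$$
Formula (1) follows from $\operatorname{sech}x=\int e^{i\omega x}k_\Delta\,d\omega$ and $h-h''=\operatorname{sech}$. The total mass $\bar k:=\int k\,d\omega$ is $1$ for $\Delta$ and $\ln 2$ for JS.

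## III. Main results

**Theorem 1.** Assume (A). For $i=1,\dots,n$, let $d_i:=\Delta(P_i,Q_i)\in(0,1)$ and $\delta_i:=\mathbb ET_i^3/d_i$. Then $|\delta_i|\le 1-d_i$ and
$$D_f\Big(\bigotimes_iP_i\Big\|\bigotimes_iQ_i\Big)\ge D_f\Big(\bigotimes_iP_{d_i,\delta_i}\Big\|\bigotimes_iQ_{d_i,\delta_i}\Big).$$
In particular, $L_n(d)=\min_{|\delta|\le1-d}D_f(P_{d,\delta}^n\|Q_{d,\delta}^n)$ for all $n$ and $d\in(0,1)$.

**Theorem 2.** Assume (A) and (B), and let $n$ be even. For arbitrary pairs $(P_i,Q_i)$,
$$D_f\Big(\bigotimes_{i=1}^nP_i\Big\|\bigotimes_{i=1}^nQ_i\Big)\ge\frac1n\sum_{i=1}^ng_n\Big(\sqrt{\Delta(P_i,Q_i)}\Big).$$
In particular, the symmetric pair is optimal for every $d$.

**Theorem 3.** Let $D_f$ be $\Delta$ or JS, and let $k$ be its density in (1).

(a) For each odd $n\ge3$, the symmetric pair is not optimal when $d$ is sufficiently close to $1$.

(b) Fix $d\in(0,1)$. Put $a_0:=\operatorname{artanh}\sqrt d$ and $C_n:=a_0^{-1}\sqrt{2\pi/n}\,(1-d)^{n/2}$. As $n\to\infty$,
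$$\frac{\bar k-L_n(d)}{C_n}=\sum_{j\in\mathbb Z}k\Big(\frac{j\pi}{a_0}\Big)+o(1),\qquad\frac{\bar k-g_n(\sqrt d)}{C_n}=\sum_{j\in\mathbb Z}(-1)^{jn}k\Big(\frac{j\pi}{a_0}\Big)+o(1).$$
Hence the symmetric pair is optimal for only finitely many odd $n$.

(c) For $D_f=\Delta$ and $n=3$, the symmetric pair is optimal if and only if $d\le1/3$.

**Theorem 4.** Let $D_f$ be $\Delta$ or JS, and put
$$N(d):=\frac{5d^2}{9\pi^2}\,\frac{k(0)}{k(\pi/\sqrt d)} .$$
For every $\varepsilon\in(0,1)$ there is $d_0>0$ such that the following holds for all $0<d<d_0$ and all odd $n$. The symmetric pair is optimal if $n\le(1-\varepsilon)N(d)$, and it is not optimal if $n\ge(1+\varepsilon)N(d)$.

As $d\to0$, the two thresholds satisfy
$$N_\Delta(d)\sim\frac{5d^2}{18\pi^2}e^{\pi^2/(2\sqrt d)},\qquad N_{\rm JS}(d)\sim\frac{5d}{18}e^{\pi^2/(2\sqrt d)} .$$
The proof uses compactness and does not give an explicit $d_0$.

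### A. Proofs

We first establish three comparison lemmas, and then two asymptotic lemmas for odd $n$.

Let $\mathcal W$ be the class of continuous convex functions $W:[-1,1]\to[0,\infty]$ that are $C^2$ on $(-1,1)$ with $W''$ convex. Write $(P,Q)\succeq(\tilde P,\tilde Q)$ if $\mathbb EW(T)\ge\mathbb EW(\tilde T)$ for all $W\in\mathcal W$.

**Lemma 1.** Assume (A). If $(P,Q)\succeq(\tilde P,\tilde Q)$, then for every pair $(P',Q')$,
$$D_f(P\otimes P'\|Q\otimes Q')\ge D_f(\tilde P\otimes P'\|\tilde Q\otimes Q').$$

*Proof.* By Tonelli's theorem, the left side equals $\int\mathbb EW_{p',q'}(T)\,d\mu'$, where
$$W_{p',q'}(t):=\hat f\big(p'(1+t),q'(1-t)\big).$$
If $p'q'=0$, the expectation is $\hat f(p',q')$ and does not depend on $(P,Q)$. Otherwise, with $x=\frac{1+t}{1-t}$ and $c=p'/q'$,
$$W_{p',q'}''(t)=\frac{p'^2}{2q'}(1+x)^3f''(cx).$$
Multiplication by $1+x$ maps the affine functions of $t$ onto the affine functions of $x$. Hence $W''_{p',q'}$ is convex in $t$ if and only if $(1+x)^4f''(cx)$ is convex in $x$. The latter follows from (A) by the substitution $y=cx$. Thus $W_{p',q'}\in\mathcal W$. ∎

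**Lemma 2.** If $\Delta(P,Q)=d\in(0,1)$ and $\delta=\mathbb ET^3/d$, then $|\delta|\le1-d$ and $(P,Q)\succeq(P_{d,\delta},Q_{d,\delta})$.

*Proof.* We have $0\le\mathbb E[(1\mp T)(T\pm d)^2]=d(1-d\mp\delta)$. If equality holds for one choice of sign, then $T$ already has the two-point law of Definition 2.

Otherwise $u,v<1$. The two-point variable $\tilde T$ has moments $0,d,d\delta$, as does $T$. Given $W\in\mathcal W$, let $H$ be the cubic that agrees with $W$ to first order at $-u$ and $v$. Since $W''$ is convex, the fourth divided differences of $W$ are nonnegative. Hence
$$W(t)-H(t)=W[t,-u,-u,v,v]\,(t+u)^2(t-v)^2\ge0,$$
and this extends to $t=\pm1$ by continuity. Therefore $\mathbb EW(T)\ge\mathbb EH(T)=\mathbb EH(\tilde T)=\mathbb EW(\tilde T)$. ∎

For fixed $d$, let $\varphi_\delta$ be the Hellinger transform of $(P_{d,\delta},Q_{d,\delta})$. Define the swapped pair
$$\mathcal S_\delta:=(P_{d,\delta}\otimes Q_{d,\delta},\;Q_{d,\delta}\otimes P_{d,\delta}),$$
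whose Hellinger transform is $|\varphi_\delta|^2$.

**Lemma 3.** The pair $\mathcal S_\delta$ has triangular discrimination $\kappa:=2d/(1+d)$ for every $\delta$, and $\mathcal S_\delta\succeq\mathcal S_0$. Under (A) and (B), for all integers $m\ge0$,
$$\int|\varphi_\delta|^{2m+2}dK\le\int\varphi_0^2|\varphi_\delta|^{2m}dK,\qquad\int|\varphi_\delta|^{2m}dK\le\int\varphi_0^{2m}dK.\tag{2}$$
Moreover, $Z:=\varphi_\delta(0)$ satisfies $Z^2=1-d+O(\delta^2)$ for fixed $d$, and
$$Z^n\le(1-d)^{n/2}e^{-nd\delta^2/64}.\tag{3}$$

*Proof.* At the outcome $(t,t')$, the midpoint of $\mathcal S_\delta$ has mass $M(t)M(t')(1-tt')$, and $T=(t-t')/(1-tt')$. Hence $T\in\{0,\pm\tau\}$, where
$$\tau^2=\frac{(u+v)^2}{(1+d)^2}=\frac{4d+\delta^2}{(1+d)^2},\qquad\Pr(T=\tau)=\Pr(T=-\tau)=\frac{\kappa}{2\tau^2}.$$
Thus $\mathbb ET^2=\kappa$, and for $W\in\mathcal W$,
$$\mathbb EW(T)=W(0)+\frac\kappa2\int_0^1(1-y)\big(W''(\tau y)+W''(-\tau y)\big)dy .$$
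This is nondecreasing in $\tau$ because $W''$ is convex, and $\tau$ is smallest at $\delta=0$. So $\mathcal S_\delta\succeq\mathcal S_0$.

The transform $\varphi_0$ is real. Applying Lemma 1 and (B) to one factor, or to all factors in turn, gives the two inequalities in (2).

Finally, $Z^2=\mathbb E\sqrt{1-T^2}=1-\kappa/(1+\sqrt{1-\tau^2})$, which equals $1-d$ at $\delta=0$. The derivative of $x\mapsto1/(1+\sqrt{1-x})$ is at least $1/8$. Hence $Z^2\le1-d-d\delta^2/32$, and (3) follows. ∎

In Lemmas 4 and 5, $D_f$ is $\Delta$ or JS. Put
$$F_n(\delta):=\bar k-D_f(P_{d,\delta}^n\|Q_{d,\delta}^n)=\int\varphi_\delta(\omega)^nk(\omega)\,d\omega,\qquad\Lambda:=nd .$$
The function $F_n$ is real and even. Primes on $F_n$ denote derivatives in $\delta$.

We need some facts about $\varphi_\delta$. Let $e_\omega(t):=\sqrt{1-t^2}\,e^{i\omega\operatorname{artanh}t}$, with $e_\omega(\pm1)=0$. Since $\varphi_\delta(\omega)=\mathbb Ee_\omega(T)$, Newton's interpolation formula gives
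$$\varphi_\delta=1-d\psi,\qquad\psi=\psi(d,\delta,\omega):=-e_\omega[-u,0,v].$$
The function $\psi$ extends continuously to $0\le d\le\frac12$, $|\delta|\le1-d$, and $|\psi|\le C(1+\omega^2)$ there. To see this, use the bound on $e_\omega''$ when $u,v\le0.9$, and the recursion for divided differences otherwise. At $d=0$,
$$\psi_\delta(\omega):=\psi(0,\delta,\omega)=\frac{1+i\omega\delta-e_\omega(\delta)}{\delta^2},\qquad\psi_0(\omega)=\frac{1+\omega^2}2 .$$

For small $(d,\delta)$,
$$\psi=-\frac1{2\pi i}\oint_{|t|=1/2}\frac{e_\omega(t)\,dt}{t(t^2-\delta t-d)} .$$
So $\psi$ is analytic there, and
$$\partial_\delta\psi=-e_\omega[-u,-u,v,v],\qquad\partial_\delta^2\psi=-2(te_\omega)[-u,-u,-u,v,v,v].$$
Bounding divided differences by derivatives on $[-\frac12,\frac12]$ gives
$$|\partial_\delta\psi|\le C(1+|\omega|)^3,\qquad|\partial_\delta^2\psi|\le C(1+|\omega|)^5.\tag{4}$$
From $e_\omega''=-(1+\omega^2)e_\omega/(1-t^2)^2$ we obtain
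$$\psi_\delta(\omega)=(1+\omega^2)\Big(\frac12+\frac{i\omega\delta}6+\frac{(3-\omega^2)\delta^2}{24}+O(\delta^3)\Big),\tag{5}$$
locally uniformly in $\omega$. Changing the sign of either $\delta$ or $\omega$ conjugates $\psi$.

**Lemma 4.** For every $\Lambda_0>0$ there is $d_1>0$ such that $F_n(\delta)<F_n(0)$ whenever $d<d_1$, $n\ge2$, $nd\le\Lambda_0$ and $\delta\ne0$.

*Proof.* It suffices to consider a sequence with $d\to0$ and $nd\to\lambda<\infty$. We show that an increasing affine rescaling of $F_n$ converges to a continuous function $H$, uniformly in $\delta$ and in $C^2$ near $\delta=0$, and that
$$H(\delta)<H(0)\quad(0<|\delta|\le1),\qquad H''(0)<0.\tag{6}$$
Since $F_n$ is even, this proves the lemma. In each case below, both modes of convergence follow by dominated convergence from $|\varphi_\delta|\le1$, the polynomial bounds on $\psi$ and its derivatives, and the exponential decay of $k$.

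*Case $\lambda>0$.* Here $F_n\to H=\int e^{-\lambda\psi_\delta}k\,d\omega$. We have $H\le\tilde H:=\int e^{-\lambda\operatorname{Re}\psi_\delta}k\,d\omega$, with equality at $\delta=0$. So it suffices to prove (6) for $\tilde H$.

Divide the first inequality of (2) by $2d$, and let $d\to0$ with $2md\to\lambda$. This gives
$$\int(\operatorname{Re}\psi_\delta-\psi_0)\,e^{-\lambda\operatorname{Re}\psi_\delta}k\,d\omega\ge0 .$$
For $\delta\neq0$, the function $\operatorname{Re}\psi_\delta$ is bounded and so differs from $\psi_0$. By strict convexity of the exponential, $\tilde H(0)-\tilde H(\delta)$ exceeds $\lambda$ times the last integral, and is therefore positive.

By (5),
$$\tilde H''(0)=-\frac\lambda{12}\int(1+\omega^2)(3-\omega^2)\,e^{-\lambda\psi_0}k\,d\omega .$$
The moments of $k_\Delta$ of orders $0,2,4$ are $1,1,5$, so $\int(1+\omega^2)(3-\omega^2)k_\Delta\,d\omega=0$. The polynomial changes sign once in $|\omega|$, from positive to negative, while $e^{-\lambda\psi_0}k/k_\Delta$ is strictly decreasing in $|\omega|$. Hence $\tilde H''(0)<0$.

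*Case $\lambda=0$, $D_f=\mathrm{JS}$.* Here $(F_n-\bar k)/(nd)\to H=-\int\psi_\delta k\,d\omega$. For one sample, $\mathrm{JS}=\mathbb EG(T)$ with $G(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$. Thus $\int\psi k\,d\omega=G[-u,0,v]$, and $H(\delta)=-G(\delta)/\delta^2$ satisfies (6).

*Case $\lambda=0$, $D_f=\Delta$.* Now $\int\psi k\,d\omega=1$, and Taylor's formula gives
$$\frac{F_n-1+nd}{n(n-1)d^2}=\int\psi^2\int_0^1(1-y)(1-yd\psi)^{n-2}dy\;k\,d\omega\ \longrightarrow\ H=\frac12\int\psi_\delta^2k\,d\omega .$$
Here $|1-yd\psi|\le1$, since it is a convex combination of $1$ and $\varphi_\delta$. By Lemma 3, $\int|\varphi_\delta|^2k\,d\omega=1-\kappa$, which means $\int|\psi|^2k\,d\omega=2/(1+d)$. Therefore
$$H(\delta)=1-\int(\operatorname{Im}\psi_\delta)^2k\,d\omega .$$
The function $\operatorname{Im}\psi_\delta$ is not identically zero for $\delta\ne0$, and (5) gives $H''(0)<0$. ∎

For large $\Lambda$ we use the lattice structure. When $u,v<1$, put
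$$a:=\tfrac12(\operatorname{artanh}v+\operatorname{artanh}u),\qquad b:=\tfrac12(\operatorname{artanh}v-\operatorname{artanh}u),\qquad\zeta:=-e^{i\pi b/a}.$$
Then $\varphi_\delta(\omega)=w_+e^{i(b+a)\omega}+w_-e^{i(b-a)\omega}$, where $w_+=\frac{u\sqrt{1-v^2}}{u+v}$ and $w_-=\frac{v\sqrt{1-u^2}}{u+v}$. Consequently,
$$\varphi_\delta(j\pi/a+y)=\zeta^j\varphi_\delta(y),\qquad|\varphi_\delta(y)|^2=Z^2-4w_+w_-\sin^2(ay).\tag{7}$$
We divide $\mathbb R$ into the cells $I_j:=\{j\pi/a+y:|y|\le\pi/(2a)\}$, $j\in\mathbb Z$.

**Lemma 5.** Consider a sequence with $n$ odd, $d\to0$, $\delta\to0$ and $\Lambda\to\infty$. Put $S:=k(0)Z^n\sqrt{2\pi/\Lambda}$.

(i) $\int|\varphi_\delta|^nk\,d\omega\sim S$. If $\delta=0$, then also $F_n(0)\sim S$.

(ii) If $\Lambda\delta^2\to0$, then
$$\frac{18F_n''(\delta)}{5\Lambda S}=-1+o(1)+\mathbf 1_{\{|\delta|\le d\}}\,\frac n{N(d)}\Big(\cos\frac{\pi nb}a+o(1)\Big).$$

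*Proof.* Here $u,v,a\to0$, $Z\to1$ and $4w_+w_-a^2\sim d$. On each cell put $y=z/\sqrt\Lambda$. By (7), for some $c>0$,
$$|\varphi_\delta(\omega)|^{n-2}\le CZ^ne^{-cz^2}\ \text{ on every cell},\qquad\big(|\varphi_\delta(y)|/Z\big)^n\to e^{-z^2/2}.\tag{8}$$
By dominated convergence, $I_0$ contributes $(1+o(1))S$ to the integral in (i). Since $k(\omega)\le e^{-\pi|\omega|/2}$, the other cells contribute $O(e^{-c/a}S)$. This proves (i), because $\varphi_0\ge0$ on $I_0$.

Now assume $\Lambda\delta^2\to0$. The function $\operatorname{Im}\psi(d,\delta,y)$ is odd in both $\delta$ and $y$, so it is $O(|\delta y|)$ near the origin. Thus $n\arg\varphi_\delta(y)=O(\sqrt\Lambda|\delta z|)\to0$ for fixed $z$, and
$$(\varphi_\delta(y)/Z)^n\to e^{-z^2/2}.$$
We estimate, cell by cell,
$$F_n''(\delta)=\int\Big(n(n-1)\varphi_\delta^{n-2}(\partial_\delta\varphi_\delta)^2+n\varphi_\delta^{n-1}\partial_\delta^2\varphi_\delta\Big)k\,d\omega.\tag{9}$$

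*The central cell.* The derivative $\partial_\delta\psi$ vanishes at $\delta=\omega=0$ for every small $d$. By analyticity and (5), at $\omega=z/\sqrt\Lambda$,
$$\sqrt\Lambda\,\partial_\delta\psi\to\frac{iz}6,\qquad\partial_\delta^2\psi\to\frac14 .$$
With (4), the same vanishing gives $|\partial_\delta\psi|\le C(|\delta|+|\omega|)(1+|\omega|)^3$ for all real $\omega$. Together with (8), this justifies dominated convergence. The contribution of $I_0$, divided by $\Lambda S$, tends to
$$-\int\Big(\frac{z^2}{36}+\frac14\Big)\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=-\frac5{18}.$$

*The other cells, when $|\delta|>d$.* By (4) and (8), they contribute $O(\Lambda^2e^{-c/a}S)$. Here $a\le C\sqrt{|\delta|}$, and eventually $\Lambda\le\delta^{-2}$. So the contribution is $o(\Lambda S)$.

*The other cells, when $|\delta|\le d$.* Now $u,v=O(\sqrt d)$, and both $a$ and $(u+v)/2$ equal $\sqrt d\,(1+O(d))$. In particular, $k(\pi/a)\sim k(\pi/\sqrt d)$.

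Let $\omega=j\pi/a+y\in I_j$ with $j=\pm1$. Both $e_\omega(v)$ and $e_\omega(-u)$ equal $\zeta^j(1+O(d+\sqrt d|y|))$. Also $e_\omega'(t)=(i\omega-t)e_\omega(t)/(1-t^2)$, and $|\omega|\asymp d^{-1/2}$. Therefore
$$\partial_\delta\varphi_\delta=d\,\frac{e_\omega'(v)+e_\omega'(-u)-2e_\omega[-u,v]}{(u+v)^2}=\frac{i\omega}2\zeta^j\Big(1+O\big(\sqrt d(1+|y|)\big)\Big).$$
On these two cells, $k(\omega)/k(\pi/a)\le Ce^{\pi|y|/2}$, and this ratio tends to $1$ for fixed $z$. Put
$$E:=\frac{\pi^2n^2}{2d}\,\frac{k(\pi/\sqrt d)}{k(0)}\,S=\frac5{18}\,\frac n{N(d)}\,\Lambda S .$$
By dominated convergence, the first term of (9) on $I_1\cup I_{-1}$ contributes
$$-\tfrac12E\big(\zeta^n+\zeta^{-n}+o(1)\big)=E\Big(\cos\frac{\pi nb}a+o(1)\Big),$$
where we used that $n$ is odd. By (4), the second term on these cells contributes $O(E\sqrt d/\Lambda)$.

On the cells with $|j|\ge2$ we have $|\omega|\ge3\pi/(2a)$. By (4) and (8), their total contribution is $O(\Lambda^2a^{-6}e^{-3\pi^2/(4a)}S)=o(E)$. Adding the contributions proves (ii). ∎

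#### 1) Proof of Theorem 1

By Lemmas 1 and 2, the factors can be replaced one at a time without increasing the divergence. The replacement of a factor depends only on that factor, so identical factors remain identical. The minimum over $\delta$ exists by lower semicontinuity. ∎

#### 2) Proof of Theorem 2

Put $d_i=\Delta(P_i,Q_i)$. By (B) and the arithmetic–geometric mean inequality,
$$D_f\Big(\bigotimes_iP_i\Big\|\bigotimes_iQ_i\Big)=\int\Big(1-\operatorname{Re}\prod_i\varphi_{P_i,Q_i}\Big)dK\ge\frac1n\sum_i\int\big(1-|\varphi_{P_i,Q_i}|^n\big)dK .$$
If $d_i$ is $0$ or $1$, then $\varphi_{P_i,Q_i}$ is identically $1$ or $0$, and the $i$th integral equals $g_n(\sqrt{d_i})$. By Lemmas 1 and 2, we may assume that every other factor is a binary pair as in Definition 2. Since $n$ is even, the second inequality of (2) shows that the $i$th integral is at least $g_n(\sqrt{d_i})$. ∎

#### 3) Proof of Theorem 3

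(a) Let $P=(1-\xi,\xi)$ and $Q=(\eta,1-\eta)$, where $\xi,\eta\to0$ with a fixed ratio. Then $1-\Delta(P,Q)\sim2(\xi+\eta)$.

Put $m=(n+1)/2$. For a sequence containing the second symbol $j$ times, the two probabilities are asymptotic to $\xi^j$ and $\eta^{n-j}$. The terms $j=m$ and $j=m-1$ dominate, and
$$\bar k-D_f(P^n\|Q^n)\sim c\binom nm(\xi^m+\eta^m),$$
where $c=2$ for $\Delta$ and $c=\frac12\ln(1/\xi)$ for JS.

For $d$ near $1$, compare the pairs with $\xi=\eta$ and with $\xi=3\eta$ that both have $\Delta(P,Q)=d$. The ratio of the second value of $\bar k-D_f$ to the first tends to $\frac12\big((3/2)^m+(1/2)^m\big)$. This exceeds $1$ because $m\ge2$.

(b) Let $\delta=O(1/n)$. Then $a\to a_0$, $4w_+w_-/Z^2\to1$, and $Z^n\sim(1-d)^{n/2}$ by Lemma 3. Since $\operatorname{Im}\varphi_\delta(y)=O(|\delta y|)$, formula (7) gives
$$\big(\varphi_\delta(z/\sqrt n)/Z\big)^n\to e^{-a_0^2z^2/2},$$
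with a Gaussian bound uniform over the cells. Summing over the cells,
$$F_n(\delta)=C_n\Big(\sum_j\zeta^{jn}k(j\pi/a_0)+o(1)\Big).\tag{10}$$
At $\delta=0$ we have $\zeta=-1$, which gives the formula for $g_n$. By Theorem 2, it also gives the formula for $L_n$ when $n$ is even.

Let $n$ be odd. The ratio $b/a$ vanishes at $\delta=0$ and has a nonzero derivative there. So we can choose $\delta=O(1/n)$ with $b/a=1/n$, and then $\zeta^n=1$. Thus (10) gives the required lower bound on $\max_\delta F_n=\bar k-L_n(d)$.

For the upper bound, the Cauchy–Schwarz inequality and (2) give, for every $\delta$,
$$F_n(\delta)\le\int|\varphi_\delta|^nk\,d\omega\le\sqrt{F_{n-1}(0)F_{n+1}(0)} .$$
Now apply (10) to the even indices $n\pm1$.

(c) Put $A=d(1-v^2)/(d+v^2)$ and $B=1-d-A$. Summing $2pq/(p+q)$ over the eight outcomes gives
$$F_3=\frac{A^3}{1+3v^2}+\frac{3A^2B}{1-2d+v^2}+\frac{3AB^2}{1-2d+u^2}+\frac{B^3}{1+3u^2}.$$
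Let $s=\delta^2$. The products of the outer and of the inner denominators are
$$D_1=(1+3d)^2+3s,\qquad D_2=(1-d)^2+(1-2d)s,$$
and both are positive. For $d\ne\frac13,\frac12$, partial fractions give
$$F_3=\frac{1-5d}{1-2d}+\frac{4d^2}{(1-3d)^2}\Big(\frac{3(1-d)^5}{(1-2d)D_2}-\frac{16d(1+3d)}{D_1}\Big).$$
Thus $\partial_sF_3$ has the sign of $16d(1+3d)(D_2/D_1)^2-(1-d)^5$. Moreover,
$$\partial_s\frac{D_2}{D_1}=-\frac{2(1-3d)^2(1+d)}{D_1^2},\qquad\partial_sF_3\big|_{s=0}=\frac{12d^2(1+d)(3d-1)}{(1+3d)^3}.$$
The last identity extends to all $d\in(0,1)$ by continuity.

For $d<1/3$, these formulas show that $F_3$ decreases in $s$. For $d>1/3$, it increases at $s=0$. The case $d=1/3$ follows by continuity, and Theorem 1 completes the proof. ∎

#### 4) Proof of Theorem 4

Along any sequence with $d\to0$ and odd $n\ge(1+\varepsilon)N(d)$, we have $\Lambda\to\infty$. At $\delta=0$ we have $b=0$, so Lemma 5(ii) gives $F_n''(0)>0$ eventually. Hence the symmetric pair is not optimal. This proves the second assertion.

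For the first assertion, the case $n=1$ is contained in [1]. Suppose the assertion fails along a sequence with $d\to0$ and odd $n$ satisfying $3\le n\le(1-\varepsilon)N(d)$. By Theorem 1, there are $\delta\ne0$ with $F_n(\delta)>F_n(0)$. Lemma 4 forces $\Lambda\to\infty$.

By Lemma 5(i),
$$F_n(0)\sim k(0)(1-d)^{n/2}\sqrt{2\pi/\Lambda}.$$
The trivial bound $F_n(\delta)\le\bar kZ^n$ and (3) then give $\Lambda\delta^2=O(\ln\Lambda)$, so $\delta\to0$. We may therefore apply Lemma 5(i) at $\delta$ as well. With (3), it yields
$$F_n(\delta)\le(1+o(1))\,e^{-\Lambda\delta^2/64}F_n(0).$$
Hence $\Lambda\delta^2\to0$.

Since $F_n'(0)=0$, there is $\tilde\delta$ between $0$ and $\delta$ with $F_n''(\tilde\delta)>0$. But $\Lambda\tilde\delta^2\to0$, so Lemma 5(ii) gives
$$\frac{18F_n''(\tilde\delta)}{5\Lambda S}\le-\varepsilon+o(1),$$
a contradiction. ∎

**Remark 1.** Condition (A) implies the condition of [1] that $g_1'(t)/t$ is nondecreasing. Indeed, $g_1(t)=\frac12(W_{1,1}(t)+W_{1,1}(-t))$ has an even and convex second derivative.

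Neither condition suffices for Theorem 2 without (B). For small $\gamma>0$, the symmetric divergence
$$\frac2{1+\gamma}-\int\Big(\frac{pq}{\gamma p+q}+\frac{pq}{p+\gamma q}\Big)d\mu$$
satisfies (A). Take two samples from the pair in the proof of Theorem 3(a), with $\xi\sim x\gamma$ and $\eta\sim y\gamma$, where $x,y>0$. As $\gamma\to0$, the integral is asymptotic to $\gamma(x^2+y^2+2x+2y)$. For fixed $x+y$ this is smallest at $x=y$, so the symmetric pair is not optimal.

**Remark 2.** The same method extends the bound of [2], [3] to even sample sizes, for divergences satisfying (B). Suppose each $(P_i,Q_i)$ has total variation distance $V\in(0,1)$. Data processing reduces to binary pairs with $2uv/(u+v)=V$. For the swapped pair,
$$\mathbb EW(T)=W(0)+V\,\frac{W(\tau)+W(-\tau)-2W(0)}{2\tau},\qquad\frac1\tau=\frac V2+\frac1{u+v}.$$
For convex $W$ this is smallest at $u=v=V$. The proof of Theorem 2 then gives $D_f(\bigotimes P_i\|\bigotimes Q_i)\ge g_n(V)$ for even $n$, without (A). This includes the total variation distance itself, for which $k(\omega)=1/(\pi(1+\omega^2))$.

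## IV. Applications of main results

### A. Inequalities for the triangular discrimination

Let $d=\Delta(P,Q)$. Theorems 2 and 3(c) give the tight inequalities
$$\Delta(P^2,Q^2)\ge\frac{2d}{1+d}\quad(0\le d\le1),\qquad\Delta(P^3,Q^3)\ge\frac{d(3+3d-2d^2)}{1+3d}\quad(0\le d\le\tfrac13).$$
The second inequality fails for some pair at every $d\in(\frac13,1)$.

For general $n$, the inequality $\Delta(P,Q)+\varphi_{P,Q}(0)^2\le1$ of [1] implies $1-\Delta(P^n,Q^n)\le(1-d)^{n/2}$. For fixed $d\in(0,1)$, Theorem 3(b) shows that the true maximum is smaller by a factor of order $\sqrt n$, and it identifies the constant.

### B. Repeated use of a binary-input channel

Let $X$ be uniform on $\{\pm1\}$. Given $X$, let $Y_1,\dots,Y_n$ be independent with law $P$ if $X=1$ and law $Q$ if $X=-1$. The minimum mean square error and the mutual information are
$$\mathrm{mmse}(X\mid Y_1,\dots,Y_n)=1-\Delta(P^n,Q^n),\qquad I(X;Y_1,\dots,Y_n)=\mathrm{JS}(P^n,Q^n).$$

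Fix the error after one observation to be $1-d\in(0,1)$. By Theorem 1, each quantity has a worst channel with binary output. By Theorem 2, for every even $n$ the binary symmetric channel has the largest error and the smallest mutual information among all binary-input channels. This removes, for even $n$, the symmetry assumption in the consequence of [6] described in Section I.

By Theorem 3, the assumption cannot be removed for any odd $n\ge3$. For example, with $d=0.6$ and $n=3$, the binary symmetric channel has error $0.1257\ldots$, while the channel with $\delta=0.1$ has error $0.1277\ldots$.

## V. Conclusion

Under (A), minimizing an $f$-divergence between $n$-fold products with a given one-sample triangular discrimination reduces to a one-parameter family of binary pairs. Under (A) and (B), the symmetric pair solves this problem for every even $n$. For the triangular discrimination and the Jensen–Shannon divergence, it eventually fails along odd $n$, and we have located the transition as $d\to0$.

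Two questions remain open. The first is whether, for each odd $n$, the set of $d$ for which the symmetric pair is optimal is an interval, as it is for $\Delta$ with $n=3$. The second is whether the result for even $n$ persists when the one-sample Jensen–Shannon divergence is fixed instead of the triangular discrimination.
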